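\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Lp}{Lip}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Gradient regularized models are adversarially robust]{Gradient regularized models are adversarially robust in every dimension}
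\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that minimizers of a loss with an \emph{average} input gradient penalty are robust to \emph{worst-case} perturbations. The constants are independent of the dimension, and no smoothness of the model is assumed. For an arbitrary training set of $n$ points, augmented with Gaussian noise of size $\sigma$, and the penalty $\E(\eps|\nabla u|)^p$, small gradients around a data point imply robustness at a radius of order $\eps$ whenever $\eps\lesssim p\sigma/\sqrt{\log n}$. This threshold is sharp: above it, there are data sets on which every minimizer masks its gradients. For $p=\log n$ the regularized model matches optimal adversarial training up to universal constants in the radius and the error, and it generalizes independently of the ambient dimension. For log-concave data, Total Variation regularization is within a factor $11$ of the optimal adversarial error at the same radius, in every norm and for any number of classes.
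\end{abstract}

\maketitle

\section{Introduction}

In this work we prove that input gradient regularization leads to adversarial robustness. Finlay, Calder, Abbasi and Oberman \cite{FCAO} train with a Total Variation penalty and a Lipschitz penalty. They identify the first with adversarial training, and they use gradient norms to measure the vulnerability of an image. Both steps rest on a Taylor expansion whose remainder is not controlled by the training objective. This leaves a basic question: is the regularized model robust, or has it only learned to have small gradients at the places where they are measured?

The size of the penalty cannot decide the question. In $\R^d$, a bound on $\E|\nabla u|^p$ controls the oscillation of $u$ only when $p>d$, and $d$ is the number of pixels. We show that for \emph{minimizers} the dimension plays no role. Take any $n$ labelled points, augment them with Gaussian noise of size $\sigma$, and penalize $\E(\eps|\nabla u|)^p$ with $1\le p\le\log n$. If
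\begin{equation}\label{eq:intro}
\eps\lesssim \frac{p\,\sigma}{\sqrt{\log n}},
\end{equation}
then the gradient penalty around each data point bounds the probability that any attack of size $\eps/32$ substantially changes the output there (Theorem \ref{thm:local}). Condition \eqref{eq:intro} cannot be improved (Theorem \ref{thm:sharp}). It follows that the adversarial error of the regularized model at radius $r$ is at most a constant times the best possible error at radius $O(r\log n/p)$, plus small additive terms, on training and on test data (Theorem \ref{thm:global}). For log-concave data nothing is lost in the radius, even for $p=1$, and the attack may be measured in any norm (Theorem \ref{thm:lc}).

Gradient penalties go back to Drucker and LeCun \cite{DL}, and there is much empirical evidence that they improve robustness \cite{RD,FCAO,SG,FO,RWT}. The guarantees in \cite{SG,FO,GCK} are first order in the radius, or assume a bound on how fast the gradient of the model varies. On the other hand, many defences merely obscure gradients \cite{ACW}, and Tram\`er et al.~\cite{Tr} observed that one-step adversarial training has global minimizers which are not robust.

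Bungert et al.~\cite{BGM} showed that adversarial training is a \emph{nonlocal} Total Variation regularization. The local Total Variation is recovered as the radius tends to zero in fixed dimension \cite{BS}; see \cite{MMS,LKGB} for recent work on the small radius regime. Our estimates hold at a fixed radius, uniformly in the dimension. Dimension-free guarantees are available if the model is smoothed after training \cite{CRK,LV}. The closest results of this kind are due to Lange, Marcussen and Vasilyan \cite{LMV1,LMV2}. For Gaussian or strongly log-concave inputs, they combine polynomial regression under an averaged gradient constraint with smoothing and local correction. We need no smoothing or correction of the minimizer, and Theorems \ref{thm:local} and \ref{thm:global} allow arbitrary data. In semi-supervised learning, the critical exponent for gradient penalties is the dimension \cite{EA,ST}.

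Our proofs rest on the observation that the optimally attacked model is a subsolution of the Euler--Lagrange equation. Its gradient penalty can therefore grow only at a controlled rate with the radius of the attack. Maximizing over translates is a classical device from viscosity solutions \cite{JLS,AS}. For the Total Variation of a set under a log-concave density, our estimate is a tube volume bound of the type proved by Heintze and Karcher \cite{HK}; see also \cite{CC,Mo,MS}. We extend this mechanism to general convex penalties, and localize it so that it applies to mixtures which are far from log-concave.

As in \cite{FCAO}, the setting is nonparametric. The error bounds pass to networks of any depth as their objective approaches the minimum (Corollary \ref{cor:nets}), but we give no rate for this limit. We have not optimized the constants.

\section{Variational problems and gradient regularization}

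\subsection{The regularized loss}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. Let $(x,y)\in\R^d\times\{1,\dots,K\}$ be a random training example. We always assume that $x$ has a smooth positive density $\rho$. This holds for any data after adding Gaussian noise, and no quantitative smoothness of $\rho$ is assumed.

A model is a map $u:\R^d\to[0,1]^K$. The loss $\ell\ge0$ is assumed to satisfy
\begin{equation}\label{eq:loss}
|\ell(a,y)-\ell(b,y)|\le\|a-b\|_1 .
\end{equation}
The main example is the \emph{absolute loss} $\ell(a,y)=\|a-\ee_y\|_1$, where $\ee_y$ is a basis vector. For $\eps>0$, $p\ge1$, $\lambda\ge0$ and a density $\omega$, define
\begin{equation}\label{eq:J}
\Reg_\omega[u]=\sum_{k=1}^K\int(\eps\|\nabla u_k\|_*)^p\,\omega\,dx,
\qquad
J[u]=\E\,\ell(u(x),y)+\Reg_\rho[u]+\lambda\Lp(u),
\end{equation}
where $\Lp(u)=\max_k\Lp(u_k)$. The last term is omitted when $\lambda=0$. For $p=1$ the integrals are weighted total variations, and $J$ is the functional of \cite{FCAO} with the Total Variation averaged over the data. The case $p=2$ is Tychonov regularization. Minimizers exist by the direct method.

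\subsection{Almost minimizers}
We use only one property of minimizers, which we state for a general penalty. Let $\psi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite near $0$ and not identically zero, with $\psi(0)=0$. Write $\psi'\in[0,\infty]$ for its right derivative and $\psi^\infty=\lim_{t\to\infty}\psi(t)/t$. For $f\in BV_{loc}(\R^d)$ with derivative $Df=\nabla f\,dx+D^sf$, set
\[
\psi(Df)=\psi(\|\nabla f\|_*)\,dx+\psi^\infty\|D^sf\|_*,
\qquad
\Psi_\omega[f]=\int\omega\,d\psi(Df).
\]
For all other $f$ we set $\Psi_\omega[f]=\infty$.

\begin{definition}
A function $f:\R^d\to[0,1]$ is an \emph{almost minimizer} for $\psi$ if $\Psi_\rho[f]<\infty$ and
\begin{equation}\label{eq:am}
\Psi_\rho[f]\le\Psi_\rho[g]+\|f-g\|_{L^1(\rho)}\qquad\text{for all measurable }g:\R^d\to[0,1].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:am}
Let $u$ be a nonconstant minimizer of $J$. Put $L=\Lp(u)$ if $\lambda>0$, and $L=\infty$ if $\lambda=0$. Then every $u_k$ and every $1-u_k$ is an almost minimizer for
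\begin{equation}\label{eq:psi}
\psi(t)=(\eps t)^p\ \text{ for }t\le L,\qquad \psi(t)=\infty\ \text{ for }t>L .
\end{equation}
\end{lemma}

\begin{proof}
Replace $u_k$ by a function $g$ with $\Psi_\rho[g]<\infty$. The Lipschitz term does not increase, and by \eqref{eq:loss} the expected loss increases by at most $\|u_k-g\|_{L^1(\rho)}$. This gives \eqref{eq:am}, which is invariant under $f\mapsto1-f$.
\end{proof}

\section{Adversarial attacks and gradient masking}\label{sec:attacks}

For a distribution $\mu$ of labelled examples, the \emph{adversarial error} of $u$ at radius $r$ is
\[
\Err_r(u;\mu)=\mu\big\{(x,y):\ u_k(x+v)\ge u_y(x+v)\text{ for some }\|v\|<r\text{ and some }k\ne y\big\}.
\]
The adversary knows the model and has unlimited computing power, and ties count as errors. Let $\Err^*_r(\mu)$ be the infimum over all models. This is the best that any form of adversarial training can achieve. We omit $\mu$ when it is the distribution used in \eqref{eq:J}.

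When $\lambda=0$ a minimizer is only determined almost everywhere. We take $u_k(x)$ to be the upper limit of its averages over small balls centred at $x$. Suprema and infima over open balls then agree with essential ones. For a scalar function $f$ we write
\[
S_rf(x)=\esssup_{\|v\|<r}f(x+v).
\]

A small value of $J$ does not imply robustness. Suppose that $p<d$ and $\lambda=0$. Multiply any model by a cutoff which vanishes on a fine lattice and equals one outside tiny balls around the lattice points. A ball of radius $h$ costs $O(h^{d-p})$, so $J$ increases as little as we like, while the adversarial error becomes $1$. We say that such a model \emph{masks its gradients}: its average gradients fail to reveal its vulnerability. Ruling this out for minimizers is a regularity problem.

\section{Gradient regularization and robustness}

\subsection{Main results}
We begin with arbitrary data. Let $(x_1,y_1),\dots,(x_n,y_n)$ be any training set, with $n\ge\max\{3,K\}$ and empirical measure $\mu_n$. By the \emph{augmented problem} we mean \eqref{eq:J} with the Euclidean norm and $(x,y)=(x_i+\sigma z,y_i)$, where $i$ is uniform and $z$ is an independent standard Gaussian vector. The first result bounds the vulnerability of each individual image.

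\begin{theorem}\label{thm:local}
Suppose that
\begin{equation}\label{eq:threshold}
1\le p\le\log n\qquad\text{and}\qquad \eps\le\frac{p\,\sigma}{12\sqrt{\log n}} .
\end{equation}
Let $u$ be any minimizer of the augmented problem, for any $\lambda\ge0$. Let $x_0$ be any point within distance $\sigma\sqrt{\log n}$ of a training point, and let $\omega$ be the density of $x_0+\sigma z$. Then
\begin{equation}\label{eq:local}
\P_{x\sim\omega}\Big(\sup_{|v|<\eps/32}\|u(x+v)-u(x)\|_\infty\ge\frac13\Big)\le8\,\Reg_\omega[u]+\frac1{n^2}.
\end{equation}
\end{theorem}

The bound on $\eps$ in \eqref{eq:threshold} is sharp up to a constant factor.

\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ with the following property. Let $K=2$ and $\lambda=0$, and use the absolute loss. Suppose that $\eps=tp\sigma/\sqrt{\log n}$, where $p\ge1$, $t\ge C$ and $tp\le\log n$. Then there is a training set of $n$ points, containing a point $x_0$, such that every minimizer of the augmented problem has $\Reg_\omega[u]\le e^{-t/C}$, while the probability in \eqref{eq:local} is at least $1-e^{-t/C}$.
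\end{theorem}

Next we compare with optimal adversarial training on the original, noiseless data. After training, draw one Gaussian vector $z$ and use the model $u(\cdot+\sigma z)$. This classifier is deterministic, it costs one evaluation of $u$, and $z$ may be revealed to the adversary.

\begin{theorem}\label{thm:global}
Let $r>0$ and $1\le p\le\log n$, and put
\[
\eps=32r,\qquad \sigma=\frac{12\eps\sqrt{\log n}}{p},\qquad R=1200\,r\,\frac{\log n}{p}.
\]
For every training set, every minimizer $u$ of the augmented problem with the absolute loss satisfies
\begin{equation}\label{eq:train}
\E_z\Err_r\big(u(\cdot+\sigma z);\mu_n\big)\le24\Err^*_R(\mu_n)+\frac{\lambda}{4r}+\frac6{n^2}.
\end{equation}
Suppose in addition that the training set is drawn i.i.d.~from a distribution $\mu$ whose inputs can be covered by $N$ balls of radius $\sigma$. Then, for any measurable choice of minimizer,
\begin{equation}\label{eq:test}
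\E\Err_r\big(u(\cdot+\sigma z);\mu\big)\le24\Err^*_R(\mu)+\frac{\lambda}{4r}+\frac6{n^2}+\sqrt{\frac{KN}{n}} .
\end{equation}
\end{theorem}

For $p=\log n$ the radii $r$ and $R$ differ by a universal factor. We do not know whether the factor $\log n/p$ is optimal in this averaged statement. Under the assumption of \cite{FCAO} that the data lie on a compact $m$-dimensional manifold $\mathcal M$, we have $N\le C_{\mathcal M}(1+\sigma^{-m})$. The last term in \eqref{eq:test} then depends on the intrinsic dimension, and for fixed $r$ it decays like $n^{-1/2}$ up to logarithms.

For log-concave data, the Total Variation penalty suffices, at the same radius and in every norm. Nothing is assumed about the labels.

\begin{theorem}\label{thm:lc}
Suppose that $\rho$ is log-concave and $p=1$. For every norm, every $\lambda\ge0$ and every $r>0$, every minimizer $u$ of $J$ satisfies
\begin{equation}\label{eq:lc}
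\E\sup_{\|v\|<r}\ell(u(x+v),y)\le\E\,\ell(u(x),y)+2\big(e^{r/\eps}-1\big)\Reg_\rho[u].
\end{equation}
For the absolute loss,
\begin{equation}\label{eq:eleven}
\Err_\eps(u)\le11\Err^*_\eps+\frac{4\lambda}{\eps}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:lc} is a form of the Taylor expansion in \cite{FCAO} with no remainder term. After rescaling the output, it applies to the softmax cross-entropy, with the penalty placed on logits that range over any bounded interval.

None of these theorems needs the Lipschitz term. However, any $\lambda>0$ removes the instability described in Section \ref{sec:attacks}.

\begin{corollary}\label{cor:nets}
Let $\lambda>0$, and let $u^{(j)}$ be any models with $J[u^{(j)}]\to\min J$. Under the hypotheses of the respective theorems, \eqref{eq:train} and \eqref{eq:eleven} hold for the upper limit of the adversarial errors of $u^{(j)}$. This applies to any minimizing sequence of $J$ over ReLU networks.
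\end{corollary}

\subsection{General convex regularizers}
The positive results all follow from one estimate. It involves two densities: $\rho$ defines the variational problem, and $\omega$ is where robustness is measured.

\begin{theorem}\label{thm:main}
Let $f$ be an almost minimizer for $\psi$, and suppose that $\psi(t)\ge\kappa(t-a)$ for all $t\ge0$, where $\kappa>0$ and $a\ge0$. Let $\omega$ be a smooth positive probability density, and let $\chi\ge0$ be a Lipschitz function such that $Q=\{\chi\le1\}$ is compact. Let $r,\beta>0$, and suppose that
\begin{equation}\label{eq:curv}
\big(\nabla\log\rho(x+s\nu)-\nabla\log\omega(x)\big)\cdot\nu<\beta
\qquad\text{for }x\in Q,\ \ 0\le s\le r,\ \ \|\nu\|=1 .
\end{equation}
Then for every $0<\eta<1$ and every $c>0$ with $\psi'(\beta/c)<\infty$,
\begin{equation}\label{eq:main}
\int\big(S_rf-f-ar-\eta-\chi\big)_+\,\omega\,dx\le\big(e^T-1\big)\big(\Psi_\omega[f]+\eta\Psi_\omega[\chi/\eta]\big),
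\end{equation}
where $T=e^c\big(1+\beta\psi'(\beta/c)\big)\,r/\kappa$.
\end{theorem}

The proof requires an approximation by classical solutions, which is constructed in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $f$ be an almost minimizer for $\psi$, and let $\Lambda>1$. Along a sequence $j\to\infty$ there are smooth functions $w_j:\R^d\to[0,1]$ and smooth convex integrands
\[
F_j(\xi)=\psi_j(N_j(\xi))+\tfrac12\tau_j|\xi|^2,\qquad 0<\tau_j\to0,
\]
with the following properties.
\begin{enumerate}
\item[(i)] $N_j$ is a norm, smooth away from $0$, with $(1-1/j)\|\cdot\|_*\le N_j\le\|\cdot\|_*$.
\item[(ii)] $\psi_j$ is smooth and convex, vanishes near $0$, and satisfies $0\le\psi_j'\le\psi'$. If $\psi(t)\ge\kappa(t-a)$ for all $t$ and $j\ge\kappa$, then $\psi_j(t)\ge\kappa(t-a-2/j)$.
\item[(iii)] $|\dv(\rho\nabla F_j(\nabla w_j))|\le\Lambda\rho$ on $\R^d$.
\item[(iv)] $w_j\to f$ almost everywhere, and $\limsup_j\int_QF_j(\nabla w_j)\,\omega\,dx\le\Psi_\omega[f]$ for every compact $Q$ and every continuous $\omega\ge0$.
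\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $A=\Psi_\omega[f]+\eta\Psi_\omega[\chi/\eta]$ is finite. Fix $\Lambda>1$ and apply Lemma \ref{lem:approx}. Let $B$ be the closed unit ball of $\|\cdot\|$, and let $B_j$ be the convex body with support function $N_j$, so that $(1-1/j)B\subset B_j\subset B$. By compactness, for large $j$ inequality \eqref{eq:curv} holds for all $\nu\in\partial B_j$. Fix such a $j\ge\kappa$, and drop the index from $w_j$, $F_j$ and $\tau_j$. Below, $o(1)$ tends to zero as $j\to\infty$, uniformly in $s\in[0,r]$.

\emph{Step 1: the attacked function is a subsolution.} Define
\[
w^s(x)=\max_{v\in sB_j}w(x+v),\qquad q=N_j(\nabla w^s),\qquad Z=\nabla F(\nabla w^s).
\]
The function $w^s(x)$ is locally Lipschitz in $(x,s)$. Since $w^{s+h}=(w^s)^h$, we have $\partial_sw^s=q$ almost everywhere. As a maximum of translates of a smooth function, $w^s$ is locally semiconvex, and so it is twice differentiable almost everywhere.

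Let $0<s\le r$, let $x\in Q$ be a point of twice differentiability, and let $v=s\nu$ attain the maximum at $x$. Then $w(\cdot+v)$ touches $w^s$ from below at $x$. Hence
\[
\xi:=\nabla w^s(x)=\nabla w(x+v),\qquad \nabla^2w^s(x)\ge\nabla^2w(x+v).
\]
By the convexity of $F$ and property (iii),
\begin{equation}\label{eq:touch}
\tr\big(\nabla^2F(\xi)\nabla^2w^s(x)\big)\ge\tr\big(\nabla^2F(\xi)\nabla^2w(x+v)\big)\ge-\Lambda-Z(x)\cdot\nabla\log\rho(x+s\nu).
\end{equation}
If $\xi=0$ then $Z(x)=0$. Otherwise the optimality of $v$ gives $\xi\cdot\nu=N_j(\xi)$, so that $\nu=\nabla N_j(\xi)\in\partial B_j$ and
\[
Z(x)=\psi_j'(q)\,\nu+\tau\xi .
\]
Thus, up to the term $\tau\xi$, the flux points in the direction of the attack. This is why \eqref{eq:curv} is needed in that one direction only. In both cases
\begin{equation}\label{eq:dir}
Z(x)\cdot\big(\nabla\log\rho(x+s\nu)-\nabla\log\omega(x)\big)\le\beta\psi_j'(q)+C\tau|\xi|,
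\end{equation}
where $C$ does not depend on $j$, $s$ or $x\in Q$.

In the sense of distributions, $\dv Z$ is at least the left side of \eqref{eq:touch}. To see this, mollify $w^s$. The gradients and Hessians of the mollifications converge almost everywhere, the gradients are locally bounded, and the Hessians are locally bounded below. So Fatou's lemma applies against any nonnegative test function. Combining this with \eqref{eq:touch} and \eqref{eq:dir}, we obtain
\begin{equation}\label{eq:sub}
-\dv(\omega Z)\le\big(\Lambda+\beta\psi_j'(q)+C\tau|\nabla w^s|\big)\,\omega
\end{equation}
in the sense of distributions on $\{\chi<1\}$.

\emph{Step 2: the penalty of the attacked function.} Put
\[
b=(1-\eta)w+\eta+\chi,\qquad \varphi_s=(w^s-b-as)_+,\qquad W(s)=\int\varphi_s\,\omega\,dx .
\]
The function $\varphi_s$ is Lipschitz, takes values in $[0,1]$, and has compact support in $\{\chi<1\}$. Also $\varphi_0=0$. We test \eqref{eq:sub} with $e^{cw^s}\varphi_s$. We have $Z\cdot\nabla w^s\ge q\psi_j'(q)$, and by convexity $Z\cdot(\nabla w^s-\nabla b)\ge F(\nabla w^s)-F(\nabla b)$. Therefore
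\[
\int_{\{\varphi_s>0\}}e^{cw^s}\big(F(\nabla w^s)-F(\nabla b)\big)\,\omega\,dx
\le\int e^{cw^s}\varphi_s\big(\Lambda+(\beta-cq)\psi_j'(q)+C\tau|\nabla w^s|\big)\,\omega\,dx .
\]
The term $(\beta-cq)\psi_j'(q)$ is nonpositive for $q\ge\beta/c$, so it never exceeds $\beta\psi'(\beta/c)$. Next, $C\tau|\nabla w^s|\le\frac12\tau|\nabla w^s|^2+\frac12C^2\tau$, and the first summand is absorbed by the quadratic part of $F(\nabla w^s)$. Finally, $F(\nabla b)\le F(\nabla w)+\eta F(\nabla\chi/\eta)$, so that $\int_QF(\nabla b)\,\omega\,dx\le A+o(1)$ by (i), (ii) and (iv). Since $1\le e^{cw^s}\le e^c$, we conclude that
\begin{equation}\label{eq:energy}
\int_{\{\varphi_s>0\}}\psi_j(q)\,\omega\,dx\le e^c\big(A+\Gamma W(s)\big)+o(1),
\qquad \Gamma=\Lambda+\beta\psi'(\beta/c).
\end{equation}

\emph{Step 3: growth in the radius.} The function $W$ is Lipschitz, and by (ii) and \eqref{eq:energy},
\[
\kappa W'(s)=\kappa\int_{\{\varphi_s>0\}}(q-a)\,\omega\,dx\le e^c\big(A+\Gamma W(s)\big)+o(1)
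\]
for almost every $s$. As $W(0)=0$ and $\Gamma\ge1$, Gronwall's inequality gives
\[
W(r)\le\big(\exp(e^c\Gamma r/\kappa)-1\big)A+o(1).
\]
For each $x$, almost every $v$ with $\|v\|<r$ satisfies $w_j(x+v)\to f(x+v)$, and lies in $rB_j$ for large $j$. Hence $\liminf_jw_j^r\ge S_rf$. By Fatou's lemma, the left side of \eqref{eq:main} is at most $\liminf_jW(r)$. Letting $\Lambda\downarrow1$ completes the proof.
\end{proof}

\subsection{Proofs of the robustness results}
We first record a bound on the minimum of $J$.

\begin{lemma}\label{lem:comp}
Let $\ell$ be the absolute loss. Let $g$ be a model with $\Lp(g)\le1/\eps$ such that the sets $\{g_k>0\}$ are disjoint. Then $\min J\le3\,\P(g(x)\ne\ee_y)+\lambda/\eps$.
\end{lemma}

\begin{proof}
The gradient of a Lipschitz function vanishes almost everywhere on each level set. So, almost surely, the quantity $\ell(g(x),y)+\sum_k(\eps\|\nabla g_k(x)\|_*)^p$ is at most $2+1$, and it is zero when $g(x)=\ee_y$.
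\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
For \eqref{eq:lc} we may assume that $u$ is nonconstant. Let $f$ be $u_k$ or $1-u_k$, and let $\psi$ be given by \eqref{eq:psi}. For small $\eta$, apply Theorem \ref{thm:main} with
\[
\omega=\rho,\qquad\kappa=\eps,\qquad a=0,\qquad\chi=\eta^2\|x\|,\qquad\beta=\eta^2,\qquad c=\eta .
\]
The left side of \eqref{eq:curv} is nonpositive, because $\log\rho$ is concave. Letting $\eta\to0$ gives
\begin{equation}\label{eq:hk}
\int(S_rf-f)\,\rho\,dx\le\big(e^{r/\eps}-1\big)\Psi_\rho[f].
\end{equation}
Summing over the $2K$ choices of $f$ and using \eqref{eq:loss} proves \eqref{eq:lc}.

For the absolute loss and $k\ne y$ we have
\begin{equation}\label{eq:margin}
a_y-a_k\ge1-\ell(a,y).
\end{equation}
By Markov's inequality and \eqref{eq:lc},
\[
\Err_\eps(u)\le\P\Big(\sup_{\|v\|<\eps}\ell(u(x+v),y)\ge1\Big)\le2(e-1)\min J .
\]
Given any model $h$, let $A_k$ be the set where $h_k$ is strictly the largest coordinate, and put $g_k(x)=\min\{1,\dist(x,A_k^c)/\eps\}$. Then $\P(g(x)\ne\ee_y)=\Err_\eps(h)$. Lemma \ref{lem:comp} gives $\min J\le3\Err_\eps^*+\lambda/\eps$, and \eqref{eq:eleven} follows.
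\end{proof}

A mixture of $n$ Gaussians may have arbitrarily deep valleys, so we cannot take $\omega=\rho$ with a small $\beta$. Instead we compare the mixture with a single Gaussian, on a polytope which carries most of the mass of that Gaussian.

\begin{lemma}\label{lem:score}
Let $\rho$ be the uniform mixture of standard Gaussians centred at $x_1,\dots,x_n$. Put $\Delta=\min_i|x_i|$ and $G(x)=\max_{i:\,x_i\ne0}|x\cdot x_i|/|x_i|$, an empty maximum being zero. Then
\[
|\nabla\log\rho(x)+x|\le2G(x)+\Delta+\sqrt{2\log n}.
\]
Moreover, $G$ is $1$-Lipschitz and $\P\big(G(z)>3\sqrt{\log n}\big)\le n^{-7/2}$.
\end{lemma}

\begin{proof}
Let $s_i=x\cdot x_i-|x_i|^2/2$ and $\pi_i=e^{s_i}/\sum_le^{s_l}$. Then $\nabla\log\rho(x)+x=\sum_i\pi_ix_i$, which has norm at most $M=\sum_i\pi_i|x_i|$. Write $G=G(x)$. By Jensen's inequality, and because the entropy of $\pi$ is at most $\log n$,
\[
GM-\frac{M^2}2\ \ge\ \sum_i\pi_is_i\ =\ \log\sum_ie^{s_i}+\sum_i\pi_i\log\pi_i\ \ge\ -G\Delta-\frac{\Delta^2}2-\log n .
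\]
Hence $(M-G)^2\le(G+\Delta)^2+2\log n$, which gives the first claim. The function $G$ is a maximum of at most $n$ functions $|x\cdot\theta|$ with $|\theta|=1$, and $\P(|z\cdot\theta|>t)\le e^{-t^2/2}$. This gives the other two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
After translating and rescaling we may assume that $x_0=0$ and $\sigma=1$. Put $D=\sqrt{\log n}$, so that \eqref{eq:threshold} gives $\eps\le D/12$ and $p/\eps\ge12D$. If $\Lp(u)\le1/\eps$, the probability in \eqref{eq:local} is zero. We may therefore assume that $u$ is nonconstant and that $L>1/\eps$ in \eqref{eq:psi}. We apply Theorem \ref{thm:main} to $f=u_k$ and $f=1-u_k$ with
\[
r=\frac\eps{32},\qquad a=\frac4\eps,\qquad\kappa=p\,\eps\,4^{p-1},\qquad\beta=\frac p\eps,\qquad c=p,\qquad\eta=\frac18,
\]
and, for a large number $H$,
\[
\chi(x)=\frac1{8\eps}\max\{0,\ G(x)-3D,\ |x|-H\}.
\]

We check the hypotheses. The tangent line to $(\eps t)^p$ at $t=a$ shows that $\psi(t)\ge\kappa(t-a)$. The set $Q$ is compact. If $x\in Q$, $s\le r$ and $|\nu|=1$, then $G(x+s\nu)\le3D+9\eps\le4D$. Since $\nabla\log\omega(x)=-x$ and $\Delta\le D$, Lemma \ref{lem:score} yields
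\[
\big(\nabla\log\rho(x+s\nu)-\nabla\log\omega(x)\big)\cdot\nu\le8D+D+\sqrt2D-s<12D\le\beta .
\]
So \eqref{eq:curv} holds.

Now $\beta\psi'(\beta/c)=p^2$, and $p(e/4)^p\le1$ for all $p\ge1$. Hence
\[
T=\frac18\Big(\frac e4\Big)^p\Big(p+\frac1p\Big)\le\frac14,\qquad e^T-1\le\frac13 .
\]
Let $\delta=\P(\chi(z)>0)$. As $|\nabla\chi|/\eta\le1/\eps$, we have $\Psi_\omega[\chi/\eta]\le\delta$. Since $ar+\eta=1/4$, the integrand in \eqref{eq:main} is at least $1/12$ wherever $\chi=0$ and $S_rf-f\ge1/3$. Therefore
\[
\P_{x\sim\omega}\big(S_rf-f\ge\tfrac13,\ \chi=0\big)\le4\Psi_\omega[f]+\frac\delta2 .
\]
Summing over the $2K$ choices of $f$ bounds the probability in \eqref{eq:local} by $8\Reg_\omega[u]+(K+1)\delta$. As $H\to\infty$, the number $\delta$ tends to $\P(G(z)>3D)\le n^{-7/2}$. Since $K+1\le n+1\le n^{3/2}$, the proof is complete.
\end{proof}

For the test error we need the following bound for smoothed empirical measures. It is a variant of estimates in \cite{GGNP}, and we prove it in Appendix \ref{app:tv}. We write $\mu^\sigma$ for the law of $(x+\sigma z,y)$ when $(x,y)\sim\mu$.

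\begin{lemma}\label{lem:tv}
Under the hypotheses of \eqref{eq:test}, $\E\sup_A|\mu_n^\sigma(A)-\mu^\sigma(A)|\le\sqrt{KN/n}$, where $A$ ranges over all Borel sets.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By \eqref{eq:margin}, no attack succeeds at $(x,y)$ if $\ell(u(x),y)<1/3$ and the supremum in \eqref{eq:local} is less than $1/3$. Averaging \eqref{eq:local} over $x_0=x_1,\dots,x_n$, we find
\begin{equation}\label{eq:errJ}
\E_z\Err_r\big(u(\cdot+\sigma z);\mu_n\big)=\Err_r(u;\mu_n^\sigma)\le3\,\E\,\ell(u(x),y)+8\Reg_\rho[u]+n^{-2}\le8\min J+n^{-2}.
\end{equation}
Take a model attaining $\Err_R^*(\mu_n)$, and let $I$ be the set of indices of the training examples that it classifies correctly under all attacks of radius $R$. If $i,l\in I$ and $y_i\ne y_l$, then $|x_i-x_l|\ge2R$. Define
\[
G_i(x)=\max_{l:\,x_l\ne x_i}\frac{|(x-x_i)\cdot(x_l-x_i)|}{|x_l-x_i|},
\qquad
g_k(x)=\max_{i\in I:\,y_i=k}\min\Big\{1,\frac{(R-G_i(x))_+}{\eps}\Big\}.
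\]
Then $\Lp(g)\le1/\eps$. Since $G_i+G_l\ge|x_i-x_l|$ everywhere, the sets $\{g_k>0\}$ are disjoint. Our choice of parameters gives $R-\eps\ge3\sigma\sqrt{\log n}$. By the tail bound in Lemma \ref{lem:score}, for $i\in I$ we have $g(x_i+\sigma z)=\ee_{y_i}$ with probability at least $1-n^{-7/2}$. Lemma \ref{lem:comp} now gives
\[
\min J\le3\Err_R^*(\mu_n)+3n^{-7/2}+\lambda/\eps ,
\]
and \eqref{eq:train} follows from \eqref{eq:errJ} and $n\ge3$.

The left side of \eqref{eq:test} equals $\E\Err_r(u;\mu^\sigma)$. So \eqref{eq:test} follows from \eqref{eq:train}, Lemma \ref{lem:tv}, and the inequality $\E\Err_R^*(\mu_n)\le\Err_R^*(\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nets}]
Pass to a subsequence along which the errors converge to their upper limit. The Lipschitz constants are eventually bounded, so a further subsequence converges locally uniformly. By lower semicontinuity, its limit $u$ minimizes $J$. The proofs of \eqref{eq:train} and \eqref{eq:eleven} bound the probability of an event outside of which
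\[
\inf_{\|v\|<r}\ \min_{k\ne y}\ \big(u_y(x+v)-u_k(x+v)\big)>0,
\]
with $r=\eps$ in the second case. Outside that event, no attack on $u^{(j)}$ succeeds once $j$ is large. The first claim follows from Fatou's lemma.

For the second, we check that the infimum of $J$ over ReLU networks is $\min J$. This is clear if some minimizer is constant. Otherwise, Step 1 of Appendix \ref{app:approx}, applied to each coordinate with the penalty \eqref{eq:psi}, gives smooth compactly supported models whose objective tends to $\min J$. Their piecewise affine interpolants on fine regular triangulations converge in $W^{1,\infty}$, and are ReLU networks by \cite{ABMM}.
\end{proof}

\begin{remark}
The constant in \eqref{eq:hk} is optimal. Let $d=1$, $\psi(t)=\eps t$ and $\rho(x)\propto\cosh^{-2}(x/2\eps)$. We have $\Psi_\rho[g]\ge-\eps\int\rho'g\,dx$ for all $g$, with equality for $f=\mathbf 1_{(b,\infty)}$. Since $\eps|\rho'|\le\rho$, this $f$ is an almost minimizer. The ratio of the two sides of \eqref{eq:hk} tends to $1$ as $b\to\infty$.
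\end{remark}

\begin{remark}
Log-concavity is only needed at the scale of the attack. Suppose that $p=1$, $\lambda=0$, and $\nu\cdot\nabla^2\log\rho\,\nu\le M$ for all $\|\nu\|=1$, where $M\ge0$. Taking $\beta=Mr+\eta^2$ in the proof of Theorem \ref{thm:lc} gives \eqref{eq:lc} with $e^{r/\eps+Mr^2}$ in place of $e^{r/\eps}$.
\end{remark}

\section{Gradient masking above the threshold}

In the example below, one point is surrounded by points of the other class in $n-1$ orthogonal directions. A noisy copy of the central point almost never reaches the decision boundary, so its gradients are small. Yet it is almost always close to the boundary in one of these directions.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\sigma=1$ and $d=n-1$. Let $\gamma$ be the standard Gaussian density on $\R^d$, and write $x(i)$ for the $i$th coordinate of $x$. The Gaussian tail function $\bar\Phi$ satisfies $\bar\Phi(s+s')\le e^{-ss'}\bar\Phi(s)$ for $s,s'\ge0$. Define $b$ by $d\,\bar\Phi(b)=1$. Since $\log n\ge C$ and $b\sim\sqrt{2\log n}$, we may assume that $b\ge\sqrt{\log n}$. Put $h=\eps/512$, so that $h\le b/2$ and $bh\ge tp/512$. The training set consists of $x_0=0$ with label $1$, and of $x_i=(2b+6h)\ee_i$ with label $2$, for $1\le i\le d$.

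Consider the model
\[
g_2(x)=\min\Big\{1,\frac{(\max_ix(i)-b-2h)_+}{2h}\Big\},\qquad g_1=1-g_2 .
\]
We have $g(z)=\ee_1$ except with probability at most $d\,\bar\Phi(b+2h)\le e^{-2bh}$. For $i\ge1$, we have $g(x_i+z)=\ee_2$ except with probability at most $\bar\Phi(b+2h)\le e^{-2bh}/d$. On the exceptional events the loss plus the penalty is at most $2+2\cdot256^p$, and elsewhere it vanishes almost surely. So every minimizer $u$ satisfies
\[
nJ[u]\le nJ[g]\le8\cdot256^p\,e^{-tp/256}\le e^{-t/512}=:\delta
\]
if $C$ is large. In particular $\Reg_\omega[u]\le\delta$, and
\begin{equation}\label{eq:small}
\E\,\ell(u(z),1)+\sum_{i=1}^d\E\,\ell(u(x_i+z),2)\le\delta .
\end{equation}

We attack the point $z$ by increasing its largest coordinate by $8h<\eps/32$. Call the result $z'$, and let $\mathcal A=\{\max_iz(i)\ge b-h\}$. Then
\[
\P(\mathcal A^c)\le\exp\big(-d\,\bar\Phi(b-h)\big)\le\exp\big(-e^{(b-h)h}\big)\le e^{-t/1024}.
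\]
Restricted to the part of $\mathcal A$ where coordinate $i$ is the largest, the law of $z'$ has density at most
\[
\gamma(x-8h\ee_i)\,\mathbf 1\{x(i)\ge b+7h\}\le\gamma(x-x_i),
\]
because $b+7h$ is the midpoint of $8h$ and $2b+6h$. Hence \eqref{eq:small} gives
\[
\E\,\ell(u(z),1)+\E\big[\mathbf 1_{\mathcal A}\,\ell(u(z'),2)\big]\le\delta .
\]
By Markov's inequality, $u_2(z)<1/3$ and $u_2(z')>2/3$ with probability at least $1-3\delta-e^{-t/1024}$. Enlarging $C$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

We use two standard facts. First, for a convex integrand of linear growth and an open set $O$, the functional $g\mapsto\int_O\rho\,d\psi(Dg)$ is lower semicontinuous under $L^1_{loc}$ convergence \cite[\S2.6]{AFP}. Second, let $F$ be smooth with $\tau I\le\nabla^2F\le CI$ for some $\tau>0$, and let $H(x,w)$ be smooth and bounded. Then every bounded $H^1_{loc}$ solution of $\dv(\rho\nabla F(\nabla w))=\rho H(x,w)$ is smooth, by the De Giorgi--Nash and Schauder estimates \cite[Chapters 8 and 10]{Gi}. No quantitative form of this regularity is used.

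\begin{proof}[Proof of Lemma \ref{lem:approx}]
\emph{Step 1: smooth competitors.} We claim that there are $g_j\in C_c^\infty(\R^d;[0,1])$ with $g_j\to f$ in $L^1(\rho)$ and $\limsup_j\Psi_\rho[g_j]\le\Psi_\rho[f]$. For small $\theta>0$, take $\zeta\in C_c^\infty(\R^d;[0,1])$ with $\zeta=1$ on $\{|x|\le1/\theta\}$ and $\|\nabla\zeta\|_*\le\theta^2$. By convexity, $g=(1-\theta)\zeta f$ satisfies $\Psi_\rho[g]\le\Psi_\rho[f]+\theta\psi(\theta)$. For an even mollifier $\phi$, Jensen's inequality gives
\[
\Psi_\rho[g*\phi]\le\int(\rho*\phi)\,d\psi(Dg).
\]
The measure $\psi(Dg)$ is finite and compactly supported, so the right side tends to $\Psi_\rho[g]$ as $\phi$ concentrates. A diagonal choice proves the claim.

\emph{Step 2: the integrands.} Choose smooth norms $N_j$ as in (i). Choose $\tau_j\to0$ so that $\tau_j\int|\nabla g_j|^2\rho\,dx\to0$. Extend $\psi'$ by zero to negative arguments, let $\phi_0$ be a smooth probability density supported in $[1,2]$, and define
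\[
\psi_j(0)=0,\qquad\psi_j'(t)=\int\min\{\psi'(t-s/j),\,j\}\,\phi_0(s)\,ds .
\]
Then $\psi_j$ is smooth and convex, vanishes near $0$, satisfies $\psi_j'\le\psi'$, and increases to $\psi$. For $t\ge2/j$,
\[
\psi_j(t)\ge\int_0^{t-2/j}\min\{\psi',j\}=\min_{0\le t'\le t-2/j}\big\{\psi(t')+j(t-2/j-t')\big\},
\]
which gives the last assertion of (ii). Since $\psi_j'$ and $\psi_j''$ are bounded and vanish near $0$, the integrand $F_j$ is smooth and uniformly convex, with bounded Hessian.

\emph{Step 3: the approximate problems.} By the direct method, the functional
\[
I_j[w]=\int\Big(F_j(\nabla w)+\Lambda\sqrt{(w-g_j)^2+j^{-2}}\Big)\rho\,dx
\]
has a minimizer $w_j$ among $H^1_{loc}$ functions with values in $[0,1]$. Truncation to $[0,1]$ does not increase $I_j$, so $w_j$ is also an unconstrained minimizer. It therefore solves
\[
\dv\big(\rho\nabla F_j(\nabla w_j)\big)=\Lambda\rho\,\frac{w_j-g_j}{\sqrt{(w_j-g_j)^2+j^{-2}}}.
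\]
Hence $w_j$ is smooth and satisfies (iii). Moreover,
\begin{equation}\label{eq:limsup}
\limsup_jI_j[w_j]\le\limsup_jI_j[g_j]\le\Psi_\rho[f].
\end{equation}

\emph{Step 4: the limit.} For $j\ge i\ge2$ we have $F_j(\xi)\ge\psi_i((1-1/i)\|\xi\|_*)$. So $w_j$ is bounded in $W^{1,1}_{loc}$, and a subsequence converges almost everywhere to some $w$. Apply lower semicontinuity for fixed $i$, and then let $i\to\infty$. By monotone convergence,
\begin{equation}\label{eq:liminf}
\liminf_j\int_OF_j(\nabla w_j)\,\rho\,dx\ge\int_O\rho\,d\psi(Dw)\qquad\text{for every open }O .
\end{equation}
By \eqref{eq:limsup}, \eqref{eq:liminf} and \eqref{eq:am},
\[
\Psi_\rho[w]+\Lambda\|w-f\|_{L^1(\rho)}\le\Psi_\rho[f]\le\Psi_\rho[w]+\|w-f\|_{L^1(\rho)} .
\]
Since $\Lambda>1$, it follows that $w=f$. The total masses of the measures $F_j(\nabla w_j)\rho\,dx$ therefore converge to $\Psi_\rho[f]$. Together with \eqref{eq:liminf}, this shows that they converge weakly to $\rho\,\psi(Df)$. Integrating the bounded upper semicontinuous function $\mathbf 1_Q\,\omega/\rho$ gives (iv).
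\end{proof}

\section{Proof of Lemma \ref{lem:tv}}\label{app:tv}

\begin{proof}
Let $\gamma_\sigma$ be the density of $\sigma z$, and let $\mu_{(k)}=\mu(\,\cdot\times\{k\})$. At $(x,k)$, the density of $\mu_n^\sigma$ is an average of $n$ independent terms whose mean is the density of $\mu^\sigma$. Bounding the variance by the second moment,
\[
\E\sup_A|\mu_n^\sigma(A)-\mu^\sigma(A)|\le\frac1{2\sqrt n}\sum_{k=1}^K\int\Big(\int\gamma_\sigma(x-w)^2\,d\mu_{(k)}(w)\Big)^{1/2}dx .
\]
Partition the inputs into cells $C_1,\dots,C_N$, with $C_l$ inside the ball of radius $\sigma$ about a point $c_l$. For $w\in C_l$,
\[
\int\frac{\gamma_\sigma(x-w)^2}{\gamma_\sigma(x-c_l)}\,dx=e^{|w-c_l|^2/\sigma^2}\le e .
\]
By subadditivity of the square root and the Cauchy--Schwarz inequality, the sum over $k$ above is at most $\sum_{k,l}\sqrt{e\,\mu_{(k)}(C_l)}\le\sqrt{eKN}$. Since $\sqrt e<2$, the proof is complete.
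\end{proof}

\end{document}
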